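\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\eps}{\varepsilon}

\title{A second principle for poly-clonal activation:\\ gain costs specificity in an equilibrium immune network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the immune network of Agliari, Barra, Guerra and Moauro, Gaussian effector clones interact with helper clones through random binary cytokine couplings. We ask how much the helpers can amplify a stimulus applied to many effector clones, and at what cost in accuracy. Let $\alpha$ be the ratio of effector to helper clones, $G$ the gain, and $S$ the squared cosine between stimulus and response. We prove that, at equilibrium and in the infinite size limit,
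$$S+\alpha(G-1)^2\le 1 .$$
This holds at every noise level and for every joint law of bounded helper activities, provided that this law and the stimulus are independent of the couplings and that no clone carries a finite share of the stimulus. The inequality is sharp in this class. We also show that such a stimulus enters the pressure as an amplified random field. Finally, for uniform binary helpers outside the retrieval phase, the gain for weak stimuli is $1/(1-\beta)$ in the ergodic phase and equals the bound $1+1/\sqrt\alpha$ throughout the spin-glass phase, where the specificity vanishes.\\
Keywords: Theoretical Immunology, Hopfield Model, Spin Glasses, Passivity
\end{abstract}

\section{Introduction}
An immune response should be strong, and it should involve the right clones. Helper lymphocytes take part in both tasks: they sense which effector clones are active and send signals back. These signals also reach clones that were never stimulated, so the two requirements may conflict.

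Agliari, Barra, Guerra and Moauro \cite{ABGM} described this exchange by a tripartite spin glass, equivalent to a Hopfield network. They modeled lymphocytosis by shifting the mean activity of an effector branch, and found that the shift produces a disordered field on the helpers. They read this as an analogue of the second principle of thermodynamics: an organized response comes with some disorder. The analogy was qualitative. The second principle itself is an inequality, and it holds whatever the engine is made of. We ask whether the immune network obeys a law of that kind, valid whatever the helpers are made of.

It does. We measure the organized part of the response by the gain $G$ and its accuracy by the specificity $S$. For a poly-clonal stimulus, at equilibrium and for large systems, these satisfy $S+\alpha(G-1)^2\le1$, where $\alpha$ is the ratio of effector to helper clones. The helpers may be binary or graded and may interact among themselves in any way. We only require that their activities be bounded, and that their own law and the stimulus be chosen independently of the cytokine couplings. The noise level and the strength of the stimulus do not appear in the bound, and every point of the limiting curve can be approached.

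The proof uses no replica ansatz and no formula for the free energy. It follows the thermodynamic argument that a cyclic process extracts no work from an equilibrium state. Here the processes are rotations of the helper configuration in a few directions.

We obtain two further results. The field generated by lymphocytosis was treated in \cite{ABGM} as independent of the couplings. It is built from them, and we show that the network amplifies it. We then compute the gain for weak stimuli when the helpers are binary and do not retrieve. As the noise decreases, this gain rises until it meets the universal bound at the spin-glass transition, and it stays there.

The paper is organized as follows. Sec.~2 recalls the immunological terms. Sec.~3 defines the model and discusses earlier work. Sec.~4 states the results and interprets them, and Sec.~5 lists open questions. All proofs are in the appendices.

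\section{The immunological setting}
We need only a few notions, and refer to \cite{ABGM} for a fuller account.

\medskip
\emph{Effector clones.} B and killer lymphocytes act against targets. They are grouped into clones according to their receptors. The activity of a clone is a logarithmic measure of its size.

\medskip
\emph{Helper clones.} Helpers regulate effectors through cytokines, which may excite or inhibit. In the model each helper clone communicates with every effector clone, so a stimulus on the effectors returns to them through the helpers.

\medskip
\emph{Mono-clonal and poly-clonal stimuli.} A stimulus may address one clone or be spread over many. Lymphocytosis, as modeled in \cite{ABGM}, is of the second kind.

\medskip
\emph{Bystanders.} These are clones that receive no stimulus. Some are self-reactive, so a change in their activity is a possible route to autoimmunity.

\section{The model}
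There are $H$ helper clones and $P=B+K$ effector clones, with $P/H\to\alpha\in(0,\infty)$. Our $\alpha$ is the sum $\alpha+\gamma$ of \cite{ABGM}. We collect the activities of both effector branches in one vector $k\in\R^P$. The cytokine matrix $\xi$ has size $P\times H$ and independent uniform $\pm1$ entries.

A \emph{helper law} is any deterministic probability measure $\nu=\nu_H$ on $[-1,1]^H$. It describes the helpers in the absence of effectors, including their interactions with one another. We speak of \emph{binary helpers} when $\nu$ is uniform on $\{-1,1\}^H$, as in \cite{ABGM}.

A \emph{stimulus} is a deterministic vector $w=\Phi\sqrt H\,v\in\R^P$, where $|v|=1$ and $\Phi>0$ is fixed. It is \emph{poly-clonal} if $\max_\mu|v_\mu|\to0$ as $H\to\infty$. The lymphocytosis of \cite{ABGM} has $w_\mu=k_0=\Phi\sqrt{H/K}$ on the killer clones and $w_\mu=0$ on the B clones.

\subsection{Equilibrium state, gain and specificity}
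Let $\gamma_w$ be the Gaussian measure on $\R^P$ with mean $w$ and identity covariance. At inverse noise $\beta>0$ the partition function is
\begin{equation}\label{Z}
Z=\int e^{\sqrt{\beta/H}\;k\cdot\xi h}\,\gamma_w(dk)\,\nu(dh)
=\int\exp\Big(\frac{\beta}{2H}|\xi h|^2+\sqrt\beta\,\Phi\;v\cdot\xi h\Big)\nu(dh).
\end{equation}
This normalization gives the effective Hamiltonian of \cite[Sec.~4]{ABGM}. We write $\omega$ for the Boltzmann state on $(h,k)$, $\E$ for the average over the quenched disorder, and $A_H(\Phi)=H^{-1}\E\log Z$ for the pressure. Given $h$, the vector $k$ is Gaussian with mean $w+\sqrt{\beta/H}\,\xi h$ and identity covariance.

The \emph{response}, the \emph{gain} and the \emph{specificity} are
\begin{equation}
r=\omega(k),\qquad G=\frac{r\cdot w}{|w|^2},\qquad S=\frac{(r\cdot w)^2}{|r|^2|w|^2},
\end{equation}
with $S=0$ if $r=0$. Without helpers $r=w$, so $G=S=1$. For lymphocytosis, $Gk_0$ is the mean activity of the killer branch. Since $r$ is a thermal average, $1-S$ measures a frozen distortion of the stimulus. Differentiating (\ref{Z}) gives
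\begin{equation}\label{der}
\partial_\Phi\,H^{-1}\log Z=\Phi\,(G-1).
\end{equation}

We also need the pressure in an independent standard Gaussian field $\eta\in\R^H$:
\begin{equation}
A^{\RF}_H(x)=\frac1H\E\log\int\exp\Big(\frac{\beta}{2H}|\xi h|^2+\sqrt\beta\,x\;\eta\cdot h\Big)\nu(dh).
\end{equation}
The replica calculation of \cite{ABGM} concerns $A^{\RF}_H(\Phi)$ for binary helpers.

\subsection{On earlier results for the neural network}
For binary helpers and $\Phi=0$, (\ref{Z}) is the Hopfield model. Its replica theory \cite{AGS} places the spin-glass transition at
$$\beta_G=\frac1{1+\sqrt\alpha},$$
and it has been extended to other single-unit laws \cite{BGST}. The pressure is now known rigorously. Camilli, Contucci and Mingione \cite{CCM} announced a formula for Gaussian patterns, and Barra and Durante \cite{BD} proved that the limit exists for binary patterns. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite[Corollary 1.5]{ABCHIM} proved that
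\begin{equation}\label{hop}
\lim_{H\to\infty}A_H(0)=\max_{0\le\psi\le\beta}\Big\{\mathcal F(\psi)-\frac{\psi^2}{2\beta}\Big\}.
\end{equation}
Here $\mathcal F(\psi)$ is the limiting pressure with Gaussian patterns and a term $\psi\sum_ih_i$ in the exponent. We recall their formula for it in Appendix D. We say that $(\alpha,\beta)$ is \emph{outside the retrieval phase} if $\psi=0$ is a maximizer in (\ref{hop}). This is so whenever $\beta\le1$, and it fails for small $\alpha$ and large $\beta$ \cite[Corollary 1.5, Proposition 1.6]{ABCHIM}. Numerical work \cite{AF} puts the boundary at zero noise near $\alpha=0.057$.

These works, like those on rotationally invariant couplings \cite{FW}, compute the pressure for a specified spin law. Our first two theorems hold for all helper laws, for which the pressure need not even converge, and we know of no earlier form of the inequality between $G$ and $S$. Our third theorem is the counterpart of the constant zero-field susceptibility predicted for the Sherrington--Kirkpatrick model \cite{MPV}.

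We borrow several tools. The passage from Gaussian to binary couplings by retaining finitely many patterns is due to \cite{ABCHIM,BD}; we adapt it to general helper laws and to observables of several replicas. Appendix A follows the classical derivation of passivity from an exponential work identity \cite{PW,Jar}. Appendix D uses the shape inequalities and the covariance identity of Lopatto \cite{Lop}.

\section{Amplification of a poly-clonal stimulus: statements and outcomes}

\subsection{The second principle}

\begin{theorem}\label{T1}
Fix $\alpha,\beta,\Phi,\eps>0$. Take any sequence of helper laws and any poly-clonal stimulus. With probability tending to one as $H\to\infty$, the following hold.
\begin{itemize}
\item[(a)] $G\ge1-\eps$ and
\begin{equation}\label{law}
S+\alpha(G-1)^2\le1+\eps .
\end{equation}
\item[(b)] If $J$ is a deterministic set of clones on which $w$ vanishes and $\liminf|J|/P>0$, then
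$$\big[1-\alpha(G-1)^2\big]\;\frac1{|J|}\sum_{\mu\in J}r_\mu^2\ \ge\ \Phi^2G^2(G-1)^2-\eps .$$
\end{itemize}
The bound in (a) is sharp. Given $\alpha,\Phi,\eps$, a poly-clonal stimulus and $G_0\in(1,1+1/\sqrt\alpha)$, there are $\beta$ and a product helper law such that, for all large $H$, the pair $(G,S)$ is within $\eps$ of $(G_0,1-\alpha(G_0-1)^2)$ with probability at least $1-\eps$.
\end{theorem}

In the limit, then, the gain never exceeds $1+1/\sqrt\alpha$, and a perfectly specific response is not amplified at all.

The inequality (\ref{law}) also covers a system held near a stored strategy. Indeed $\nu$ may depend on a fixed finite set of rows of $\xi$. Condition on those rows, absorb the corresponding clones into $\nu$, and apply the theorem to the others. Restoring the absorbed clones changes $G$ by $o(1)$ and increases $S$ by at most $o(1)$.

The stimulus must be poly-clonal. Take binary helpers in the retrieval phase, let $\psi_*>0$ be a maximizer in (\ref{hop}), and stimulate a single clone. We show at the end of Appendix D that
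\begin{equation}\label{mono}
\liminf_{H\to\infty}\E\,G\ \ge\ 1+\frac{\psi_*}{\sqrt\beta\,\Phi},
\end{equation}
which is unbounded as $\Phi\to0$.

\subsection{The effective field and the gain for weak stimuli}

\begin{theorem}\label{T2}
Fix $\alpha,\beta,\Phi>0$. For any sequence of helper laws and any poly-clonal stimulus,
\begin{equation}\label{HL}
A_H(\Phi)=\max_{x\in\R}\Big\{A^{\RF}_H(x)-\frac{(x-\Phi)^2}{2}\Big\}+o(1).
\end{equation}
\end{theorem}

For binary helpers, Gaussian integration by parts gives $\partial_xA_H^{\RF}=\beta x(1-q)$. Here $q=H^{-1}\sum_i\E\,\omega(h_i)^2$ is computed in the random-field model. Every maximizer in (\ref{HL}) therefore satisfies
\begin{equation}
x=\frac{\Phi}{1-\beta(1-q)} .
\end{equation}
No replica symmetry is assumed here. It is this $x$ that should stand in place of $\Phi$ in the self-consistency equations of \cite[Sec.~4.1]{ABGM}.

\begin{theorem}\label{T3}
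Take binary helpers and a poly-clonal stimulus, and let $(\alpha,\beta)$ be outside the retrieval phase. Set
$$G_0=\frac1{1-\beta}\quad\text{if }\beta\le\beta_G,\qquad\qquad G_0=1+\frac1{\sqrt\alpha}\quad\text{if }\beta\ge\beta_G .$$
Then
$$\lim_{\Phi\downarrow0}\ \limsup_{H\to\infty}\ \E|G-G_0|=0 .$$
If $\beta\ge\beta_G$, then $\E S\to0$ in the same limit. The hypothesis on $(\alpha,\beta)$ holds for every $\beta$ when $\alpha\ge(\pi/2-1)^2\approx0.326$.
\end{theorem}

\subsection{Lymphocytosis, helper depletion and ageing}
The results bear on each of the three failures described in \cite{ABGM}. The following statements concern the model only.
\begin{itemize}
\item \emph{Lymphocytosis.} If the helpers amplify the expansion of the killer branch, then by Theorem \ref{T1}(b) they displace, in mean square, every prescribed positive fraction of the B clones. No reorganization of the helpers that ignores the cytokine pattern can prevent this.
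\item \emph{Helper depletion.} Losing helper clones increases $\alpha$. At a required specificity $S$ the largest possible gain is $1+\sqrt{(1-S)/\alpha}$, which falls to one.
\item \emph{Ageing.} For binary helpers and weak stimuli, extra noise lowers the gain in the ergodic phase. In the spin-glass phase it leaves the gain unchanged, at a value fixed by the ratio of the subpopulations.
\end{itemize}

\section{Outlook}
The second principle suggested in \cite{ABGM} has an exact form, (\ref{law}), in which the only parameter is the ratio of effector to helper clones. Retrieval of a stored strategy by a mono-clonal stimulus escapes it.

Our argument uses equilibrium and Gaussian effector activities. With non-reciprocal cytokine couplings the system dissipates energy, and one may ask how much dissipation is needed to cross the curve (\ref{law}). One may also ask what replaces the curve when the effectors interact through an idiotypic network, or when the cytokine network is sparse.

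\section*{Appendix A: Passivity for Gaussian couplings}
In the appendices, ``w.h.p.'' means with probability tending to one, and constants $C$ do not depend on $H$ or $\nu$. A limit proved for every sequence of helper laws is uniform in the helper law, since one can choose a worst sequence.

We use standard concentration results \cite{Led}. Let $Y$ be a $P\times H$ matrix whose entries are independent signs or standard Gaussians. Then $\|Y\|\le C\sqrt H$ w.h.p., and all moments of $\|Y\|/\sqrt H$ are bounded. By the Poincar\'e inequality for convex functions, $H^{-1}\log Z$ has variance $O(1/H)$ for such couplings, with or without a random field.

For $T\ge1$ and $\rho\in[0,1]$ define $p(\rho)\in\R^T$ by
$$p_t(\rho)=\Big(1+\frac\rho{\sqrt\alpha}\Big)\rho^t,\qquad 0\le t<T,$$
with $0^0=1$.

\begin{lemma}\label{LA}
Replace $\xi$ by a standard Gaussian matrix $Y$, and suppose $\Phi_H=|w|/\sqrt H\to\Phi>0$. There are orthonormal vectors $v_0=w/|w|,v_1,\dots$, depending only on $Y$ and $w$, with the following property. For all $T$ and $\eps>0$ there is $c=c(\alpha,\beta,\Phi,T,\eps)>0$ such that, for any sequence of helper laws, w.h.p.
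$$\omega\Big(\min_{\rho\in[0,1]}\big|(v_t\cdot k/|w|)_{t<T}-p(\rho)\big|>\eps\Big)\le e^{-cH}.$$
\end{lemma}

\begin{proof}
Put $W=Y/\sqrt H$. Bidiagonalization started from $v_0$ \cite{DE} gives orthonormal families $v_t\in\R^P$ and $u_t\in\R^H$ such that
$$W^{\top}v_t=d_{t-1}u_{t-1}+a_tu_t,\qquad Wu_t=a_tv_t+d_tv_{t+1}.$$
Here $d_{-1}=0$, and $a_t,d_t>0$ satisfy $Ha_t^2\sim\chi^2_{H-t}$ and $Hd_t^2\sim\chi^2_{P-1-t}$. For fixed $t\ge0$ we thus have $a_t\to1$ and $d_t\to\sqrt\alpha$ in probability.

Let $\sigma=\sqrt{\beta/H}\,h$, so that $|\sigma|^2\le\beta$. The law of $h$ under $\omega$ is proportional to $e^{HU(\sigma)}\nu(dh)$, where
$$U(\sigma)=\tfrac12|\Phi_Hv_0+W\sigma|^2 .$$
With $s_t=u_t\cdot\sigma$, the conditional mean of $v_t\cdot k/\sqrt H$ given $h$ is
$$x_t=\Phi_H\mathbf 1_{t=0}+a_ts_t+d_{t-1}s_{t-1}.$$

\emph{Step 1: rotations extract no work.} Fix $L$. For $R\in SO(L)$ let $\hat R$ act as $R$ on the span of $u_0,\dots,u_{L-1}$ and as the identity on its complement. Let $O$ be uniform on $SO(H)$ and independent of $Y$. Replacing $Y$ by $YO$ preserves its law. It changes $u_t$ to $O^\top u_t$, $U(\sigma)$ to $U(O\sigma)$, and $U(\hat R\sigma)$ to $U(\hat RO\sigma)$. Hence
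$$\frac1H\log\omega\big(e^{H[U(\hat R\sigma)-U(\sigma)]}\big)\overset{d}{=}\Lambda(\hat RO)-\Lambda(O),\qquad
\Lambda(O)=\frac1H\log\int e^{HU(O\sigma)}\nu(dh).$$
Given $Y$, the two terms on the right have the same law. When $\|W\|\le C$, the function $\Lambda$ has a bounded Lipschitz constant for the Hilbert--Schmidt distance. By concentration on $SO(H)$, the difference tends to zero in probability.

Apply Markov's inequality at level $1/(2L)$ to each $R$ in a sufficiently fine finite net of $SO(L)$. We find that w.h.p., outside a set of $\omega$-probability at most $e^{-H/(4L)}$,
\begin{equation}\label{pass}
U(\hat R\sigma)\le U(\sigma)+1/L\qquad\text{for all }R\in SO(L).
\end{equation}

\emph{Step 2: passive configurations have a geometric profile.} Suppose that (\ref{pass}) holds, and that $|\Phi_H-\Phi|$, $|a_t-1|$ and $|d_t-\sqrt\alpha|$ are at most $1/L$ for $0\le t\le L$. We claim that $(x_t/\Phi_H)_{t<T}$ is within $\eps/2$ of some $p(\rho)$, provided $L$ is large in terms of $\alpha,\beta,\Phi,T,\eps$.

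Otherwise there are counterexamples with $L\to\infty$. Along a subsequence each $s_t$ converges, and the limit $s$ lies in $\ell^2$. The $x_t$ converge to the coordinates of $x=\Phi e_0+Ms$, where $(Ms)_t=s_t+\sqrt\alpha\,s_{t-1}$ and $s_{-1}=0$. Put
$$U_\infty(s)=\tfrac12\|\Phi e_0+Ms\|^2=\tfrac12\Phi^2+\Phi s_0+\tfrac12\|Ms\|^2 .$$
For fixed $\ell$ and $R\in SO(\ell)\subset SO(L)$, the vector $W(\hat R\sigma-\sigma)$ lies in the span of $v_0,\dots,v_\ell$. So $U(\hat R\sigma)-U(\sigma)$ involves only $s_0,\dots,s_\ell$, and (\ref{pass}) gives $U_\infty(Rs)\le U_\infty(s)$ in the limit. As $\ell$ and $R$ vary, the points $Rs$ are dense in the sphere of radius $\|s\|$. Thus $s$ maximizes $U_\infty$ on that sphere. Comparison with $-s$ gives $s_0\ge0$, so $x_0=\Phi+s_0>0$.

If $s=0$, then $x_t=\Phi p_t(0)$. If $s\ne0$, then $M^*x=\lambda s$ for some $\lambda$, that is,
\begin{equation}\label{lag}
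\lambda s_t=x_t+\sqrt\alpha\,x_{t+1}.
\end{equation}
Since $M$ is injective, $\lambda\|s\|^2=\Phi s_0+\|Ms\|^2>0$. For $t\ge1$, (\ref{lag}) yields
$$\lambda x_t=(1+\alpha)x_t+\sqrt\alpha\,(x_{t+1}+x_{t-1}).$$
The two characteristic roots have product one, and $x$ is a nonzero element of $\ell^2$. Therefore $x_t=x_0\rho^t$, with $\rho$ real, $0<|\rho|<1$, and
\begin{equation}\label{lam}
\lambda=(1+\sqrt\alpha\rho)(1+\sqrt\alpha/\rho).
\end{equation}
As $\lambda\neq0$, (\ref{lag}) at $t=0$ reads $(1+\sqrt\alpha/\rho)s_0=\Phi+s_0$. So $s_0=\Phi\rho/\sqrt\alpha$, which forces $\rho>0$ and $x_t=\Phi p_t(\rho)$. Both cases contradict the choice of the counterexamples.

\emph{Step 3.} Given $h$, the vector $(v_t\cdot k-\sqrt Hx_t)_{t<T}$ is standard Gaussian in $\R^T$. Its norm exceeds $\eps|w|/2$ with exponentially small probability. Together with Steps 1 and 2, this proves the lemma.
\end{proof}

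\section*{Appendix B: Return to binary cytokines}
For $I\subset\{1,\dots,P\}$, let $\xi^I$ be the matrix whose rows in $I$ are those of $\xi$ and whose other entries are independent standard Gaussians. For $n\ge1$ and a deterministic measurable $\Theta:(\R^P)^n\to[0,1]$, put
\begin{equation}\label{An}
\mathcal A(Y,\Theta)=\frac1H\E\log\int e^{H\Theta(k^1,\dots,k^n)}\prod_{l=1}^ne^{\sqrt{\beta/H}\,k^l\cdot Yh^l}\gamma_w(dk^l)\,\nu(dh^l).
\end{equation}

\begin{lemma}\label{LB}
Fix $n$ and $\Phi\ge0$, and suppose $\max_\mu|v_\mu|\to0$. The following hold uniformly in $\nu$ and $\Theta$.
\begin{itemize}
\item[(i)] For every $\delta>0$ and every sufficiently large fixed $j$,
$$\mathcal A(\xi,\Theta)\le\max_{|I|=j}\mathcal A(\xi^I,\Theta)+\delta+o(1).$$
\item[(ii)] For every fixed $j\ge0$, $\ \mathcal A(\xi,0)\ge\max_{|I|=j}\mathcal A(\xi^I,0)-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the conditional law of $k$ given $h$, there is $C_1$ such that, for each of these coupling matrices, w.h.p.
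\begin{equation}\label{ball}
\omega(|k|>C_1\sqrt H)\le e^{-2H}.
\end{equation}
For $\theta\in(0,1]$, let $\mathcal A_I$ denote (\ref{An}) with the integral restricted to
$$\Omega_I=\big\{|k^l|\le C_1\sqrt H\text{ and }|k^l_\mu|\le\theta\sqrt H\text{ for all }l\le n,\ \mu\notin I\big\}.$$
Since $\gamma_w^{\otimes n}(\Omega_I)\to1$, the logarithms of all the integrals below are at most $C(H+\|Y\|^2)$ in absolute value. Events of vanishing probability therefore contribute $o(1)$.

We first show, by the usual interpolation \cite{CH}, that
\begin{equation}\label{lind}
|\mathcal A_I(\xi,\Theta)-\mathcal A_I(\xi^I,\Theta)|\le C\theta,
\end{equation}
with $C$ independent of $\theta$ and $I$. On the rows outside $I$ use the entries $\sqrt s\,\xi_{\mu i}+\sqrt{1-s}\,\xi^I_{\mu i}$, for $0\le s\le1$. Let $f$ be the logarithm of the restricted integral and $\langle\cdot\rangle_s$ the corresponding average. In $\frac{d}{ds}\E f$, integrate by parts in the Gaussian entries, and use $\E[\xi_{\mu i}g(\xi_{\mu i})]=\frac12\int_{-1}^1g'$ for the binary ones. The second derivatives cancel, up to an error $\E\sup_{\xi_{\mu i}\in[-1,1]}|\partial_{\mu i}^3f|$ for each entry.

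The derivative $\partial_{\mu i}^3f$ is the third cumulant of $\sqrt{\beta/H}\sum_lk^l_\mu h^l_i$. On $\Omega_I$, varying $\xi_{\mu i}$ in $[-1,1]$ changes the exponent by at most $2n\sqrt\beta$. It thus changes averages of nonnegative functions by a bounded factor. Hence
$$\Big|\frac{d}{ds}\frac{\E f}{H}\Big|\le CH^{-3/2}\sum_l\E\Big\langle\sum_{\mu\notin I}|k^l_\mu|^3\Big\rangle_s\le Cn\,C_1^2\,\theta,$$
which proves (\ref{lind}).

(i) By (\ref{ball}) and $0\le\Theta\le1$, restricting to $\max_l|k^l|\le C_1\sqrt H$ costs $o(1)$. If $j\ge nC_1^2/\theta^2$, this region is covered by the sets $\Omega_I$ with $|I|=j$, of which there are at most $P^j$. Each restricted logarithm is convex and $nC_1\sqrt{\beta H}$-Lipschitz in $\xi$. By Talagrand's concentration inequality, the expected maximum of these logarithms exceeds the maximum of their expectations by $O(\sqrt{H\log H})$. So
$$\mathcal A(\xi,\Theta)\le\max_{|I|=j}\mathcal A_I(\xi,\Theta)+o(1).$$
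Now apply (\ref{lind}) with $\theta$ small, and drop the restriction.

(ii) For the couplings $\xi^I$, the law of $k_{I^c}$ under $\E\omega$ is invariant under the orthogonal maps that fix $v_{I^c}$. On $|k_{I^c}|\le C_1\sqrt H$, the component along $v_{I^c}$ has coordinates $o(\sqrt H)$. The orthogonal component is uniformly oriented, so its coordinates are $O(\sqrt{\log H})$ w.h.p. Hence $\omega^{\otimes n}(\Omega_I)\to1$ in probability, and
$$\mathcal A(\xi,0)\ge\mathcal A_I(\xi,0)\ge\mathcal A_I(\xi^I,0)-C\theta=\mathcal A(\xi^I,0)-C\theta-o(1).$$
Finally let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a) and (b)]
Let $\|k\|_*=|k|$ for (a), and let $\|k\|_*^2=(k\cdot v)^2+P|k_J|^2/|J|$ for (b). Fix $T$ and set
$$\mathcal E_T=\big\{(1+\rho/\sqrt\alpha,\ y):\ 0\le\rho\le1,\ y\ge|p(\rho)|\big\}.$$
Let $\Delta(k)$ be the sup-norm distance from $(k\cdot v,\|k\|_*)/|w|$ to $\mathcal E_T$, truncated at one. It is $C/|w|$-Lipschitz. We show that $\E\Delta(r)\to0$.

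Write $\bar k=n^{-1}\sum_lk^l$. We claim that for each $\eps>0$ there is $c\in(0,1]$ with the following property. For all fixed $n$ and $j$, and uniformly in $|I|=j$, the system with couplings $\xi^I$ satisfies w.h.p.
\begin{equation}\label{hyb}
\omega^{\otimes n}\big(\Delta(\bar k)>3\eps\big)\le3ne^{-cH}.
\end{equation}

Condition on the binary rows and integrate out $k_I$. What remains is a system with Gaussian couplings, stimulus $w_{I^c}$ and a new helper law. Since $|w_I|/|w|\to0$, Lemma \ref{LA} applies, with a rate that does not depend on $j$. Outside probability $ne^{-cH}$, the profile of each replica is within $\eps$ of some $p(\rho_l)$.

The function $p_0$ is affine, and each $p_t$ is nonnegative and convex. Let $\bar\rho$ be the mean of the $\rho_l$. The inequalities of Jensen and Bessel give
$$\Big|\frac{\bar k_{I^c}\cdot w_{I^c}}{|w_{I^c}|^2}-p_0(\bar\rho)\Big|\le\eps,\qquad\frac{|\bar k_{I^c}|}{|w_{I^c}|}\ge|p(\bar\rho)|-\eps .$$
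By (\ref{ball}) we may assume $|\bar k|\le C_1\sqrt H$, so that $\bar k_I\cdot w_I=o(H)$. Since $|\bar k|\ge|\bar k_{I^c}|$, (\ref{hyb}) follows in case (a).

In case (b), the component of $\bar k_{I^c}$ orthogonal to $w_{I^c}$ is uniformly oriented under $\E\omega^{\otimes n}$. It lies in a space of dimension $P-j-1$ that contains $\R^{J\setminus I}$. By concentration on the sphere, the event that $|\bar k|\le C_1\sqrt H$ and $\|\bar k\|_*<|\bar k_{I^c}|-\eps|w|$ has exponentially small probability, at a rate independent of $n$ and $j$. Markov's inequality gives (\ref{hyb}) after decreasing $c$.

Now take $\Theta=c\Delta(\bar k)$. By (\ref{hyb}),
$$\mathcal A(\xi^I,\Theta)-\mathcal A(\xi^I,0)=\frac1H\E\log\omega^{\otimes n}\big(e^{cH\Delta(\bar k)}\big)\le3c\eps+o(1).$$
Lemma \ref{LB} with $\delta=c\eps$ gives $\mathcal A(\xi,\Theta)-\mathcal A(\xi,0)\le4c\eps+o(1)$. By Jensen's inequality, the original system satisfies $\E\omega^{\otimes n}(\Delta(\bar k))\le4\eps+o(1)$. Moreover $\E\omega^{\otimes n}(|\bar k-r|^2)\le CH/n$, with $C$ independent of $n$. Thus
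$$\limsup_{H\to\infty}\E\Delta(r)\le4\eps+C/\sqrt n .$$
Since $n$ and $\eps$ are arbitrary, $\E\Delta(r)\to0$.

At a point $(G,y)$ of $\mathcal E_T$ we have $G\ge1$ and
$$\frac{G^2}{y^2}+\alpha(G-1)^2\le\frac1{\sum_{t<T}\rho^{2t}}+\rho^2=1+\frac{\rho^{2T}}{\sum_{t<T}\rho^{2t}}\le1+\frac1T .$$
The left side is uniformly continuous near $\mathcal E_T$, and $T$ is arbitrary. Taking $y=|r|/|w|$ proves (a). For (b) take
$$y^2=G^2+\frac{P}{H\Phi^2|J|}\sum_{\mu\in J}r_\mu^2,$$
which is bounded w.h.p., and multiply the inequality by $y^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $A^j_H(x)$ be $A^{\RF}_H(x)$ with $\xi$ replaced by $\xi^I$, where $|I|=j$. By symmetry it does not depend on $I$. Apply Lemma \ref{LB} with $n=1$ twice: once as stated, and once with $\Phi=0$ and the random field absorbed into $\nu$. For any $\delta>0$ and large fixed $j$,
$$\big|A_H(\Phi)-\max_{|I|=j}\mathcal A(\xi^I,0)\big|\le\delta+o(1),\qquad\sup_x|A_H^{\RF}(x)-A_H^j(x)|\le\delta+o(1).$$

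In $\mathcal A(\xi^I,0)$ we may delete $w_I$ and rescale $w_{I^c}$ to length $\Phi\sqrt H$, at a cost $o(1)$. Rotate the Gaussian rows so that the stimulus acts on just one of them, which we call $\eta$. That row contributes the factor
$$\exp\Big(\frac{\beta}{2H}(\eta\cdot h)^2+\sqrt\beta\,\Phi\,\eta\cdot h\Big)=\sqrt{\frac H{2\pi}}\int e^{-H(x-\Phi)^2/2+\sqrt\beta\,x\,\eta\cdot h}\,dx .$$
The partition function is therefore $\sqrt{H/2\pi}\int e^{-H(x-\Phi)^2/2}Z'(x)\,dx$, where $Z'(x)$ is the random-field partition function of the other $P-1$ rows.

The function $H^{-1}\log Z'(x)$ is $\sqrt{\beta/H}\,|\eta|$-Lipschitz and concentrates at each $x$. Laplace's method gives
$$\mathcal A(\xi^I,0)=\max_x\big\{H^{-1}\E\log Z'(x)-(x-\Phi)^2/2\big\}+o(1).$$
It remains to add one Gaussian row $g$ to $Z'$. By Jensen's inequality this raises $\log Z'$ by at most $\beta\,\omega((g\cdot h)^2)/(2H)$, computed in the enlarged system. The Gaussian rows are exchangeable, so the mean of this bound is at most $\beta\,\E\|\xi^I\|^2/(2(P-j))=O(1)$. Hence $H^{-1}\E\log Z'(x)=A^j_H(x)+O(1/H)$ uniformly in $x$. Letting $\delta\to0$ completes the proof.
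\end{proof}

Both proofs also apply to Gaussian couplings: take $I=\emptyset$ and omit Lemma \ref{LB}.

\section*{Appendix C: Sharpness of the inequality}
Set $\rho=\sqrt\alpha(G_0-1)\in(0,1)$ and define $\lambda>(1+\sqrt\alpha)^2$ by (\ref{lam}). Let $\nu$ be the law of $h=g/L$, where the $g_i$ are independent standard Gaussians conditioned on $|g_i|\le L$. Take $\beta=L^2/\lambda$. With $W=\xi/\sqrt H$, we work on the event $\|W\|^2\le\lambda'$, for a fixed $\lambda'$ strictly between $(1+\sqrt\alpha)^2$ and $\lambda$. This event holds w.h.p. \cite{BS}.

Put $\mathsf R=(1-WW^\top/\lambda)^{-1}$. Under $\omega$, the vector $g$ is a Gaussian conditioned on $[-L,L]^H$. Before conditioning, its mean is $\bar g=\lambda^{-1/2}W^\top\mathsf Rw$ and its covariance $(1-W^\top W/\lambda)^{-1}$ lies between $1$ and $C$. Moreover
\begin{equation}\label{rr}
r=\mathsf Rw+\lambda^{-1/2}W\big(\omega(g)-\bar g\big).
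\end{equation}
The spectral measure of $WW^\top$ at a deterministic unit vector converges to the Marchenko--Pastur law of ratio $\alpha$ \cite{BMP}. Its Stieltjes transform and the derivative of that transform give, in probability,
$$v\cdot\mathsf Rv\to1+\rho/\sqrt\alpha=G_0,\qquad|\mathsf Rv|^2\to\frac{G_0^2}{1-\rho^2}.$$
So the first term of (\ref{rr}) has the required gain and specificity. We show that the second is small for large $L$.

Let $W_i$ be the $i$-th column of $W$, and let $\mathsf R_i$ be $\mathsf R$ computed without it. The resolvent identity gives $W_i^\top\mathsf R=(1+W_i^\top\mathsf RW_i/\lambda)W_i^\top\mathsf R_i$, so $|\bar g_i|\le C|W_i\cdot\mathsf R_iw|$. The matrix $\mathsf R_i$ is independent of $W_i$, and $\|\mathsf R_i\|\le C$ on our event. Hence the fourth moment of $\bar g_i$ on that event is at most $C$. If $d$ is the distance from $\bar g$ to $[-L/2,L/2]^H$, the mean of $d^2$ on the event is therefore at most $CH/L^2$.

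By the Gaussian shift inequality for symmetric sets and \v Sid\'ak's inequality \cite{Sid}, the Gaussian probability $\pi_L$ of $[-L,L]^H$ satisfies
$$\pi_L\ge e^{-d^2/2}\;\mathbb P\big(|\mathcal N(0,C)|\le L/2\big)^H .$$
Conditioning on an event of probability $\pi_L$ moves the Gaussian mean by at most $\sqrt{2C\log(1/\pi_L)}$. All constants are independent of $L$. Thus $|\omega(g)-\bar g|/\sqrt H\to0$ in probability when first $H\to\infty$ and then $L\to\infty$. This completes the proof of Theorem \ref{T1}. \qed

\section*{Appendix D: Weak stimuli and binary helpers}
\emph{Results used.} For $\tau>0$, let $\zeta$ be a probability measure with compact support in $[0,\tau)$. Write $\zeta(t)=\zeta([0,t])$, $t_*=\max\operatorname{supp}\zeta$ and $D(t)=\int_t^\tau\zeta(s)\,ds$. Let $\varphi$ solve
$$\varphi_t+\tfrac12\big(\varphi_{xx}+\zeta(t)\varphi_x^2\big)=0,\qquad\varphi(\tau,x)=\log\cosh x .$$
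After a rescaling of time, \cite[Theorem 1.3 and (1.15)]{ABCHIM} states that $\mathcal F(\psi)=\max_\tau\min_\zeta\mathcal P(\tau,\zeta,\psi)$, where
$$\mathcal P(\tau,\zeta,\psi)=\varphi(0,\psi)-\frac\tau{2\beta}+\frac\alpha2\Big[1+\log\frac{\tau-t_*}{\alpha\beta}+\int_0^{t_*}\frac{dt}{D(t)}\Big].$$
For each $(\tau,\psi)$ the minimizer is unique and is supported in $[0,\tau^2/(\alpha+\tau)]$. The bracket is unchanged if $t_*$ is replaced by a larger number below $\tau$.

Let $X_0=0$, and let $X$ have unit diffusion coefficient and drift $\zeta(t)\varphi_x(t,X_t)$. Put $\Gamma(t)=\E\varphi_x^2$, where derivatives of $\varphi$ inside $\E$ are evaluated at $(t,X_t)$. We use the following facts, which hold for every $\zeta$.
\begin{itemize}
\item[(F1)] \cite[Proposition 2.1, Lemmas 2.4 and 2.5]{Lop}. The function $\varphi$ is even in $x$ and $\varphi_{xx}>0$. Its $x$-derivatives of positive order are bounded uniformly in $\zeta$ and are continuous in $\zeta$. It\^o's formula gives $\Gamma'=\E\varphi_{xx}^2$ and $(\E\varphi_{xx})'=-\zeta\Gamma'$. Where $\zeta(t)\equiv m$, it also gives
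$$\Gamma''=\E[\varphi_{xxx}^2-2m\varphi_{xx}^3],\qquad\Gamma'''=\E[\varphi_{xxxx}^2-12m\varphi_{xx}\varphi_{xxx}^2+6m^2\varphi_{xx}^4].$$
If $\zeta\equiv m$ on $[0,t]$, the density of $X_t$ is proportional to $e^{m\varphi(t,x)-x^2/(2t)}$.
\item[(F2)] \cite{Chen}. The derivative of $\varphi(0,0)$ in the direction $\tilde\zeta-\zeta$ is $\frac12\int(\tilde\zeta(t)-\zeta(t))\Gamma(t)\,dt$.
\item[(F3)] \cite[Proposition 3.1]{Lop}. Suppose $m=\zeta(t)>0$, and set $z=-\varphi_{xxx}/(2\varphi_{xx})$, $y=m\varphi_{xx}$ and $Q=z_x-y$. For $x\ge0$,
$$m\varphi_x\le z\le1,\qquad0\le Q\le1,\qquad(z^2+y-2Q)_x\ge0 .$$
\end{itemize}

The next lemma follows from the covariance identity \cite[(1.15)]{Lop}. We rederive that identity in the case we need.

\begin{lemma}\label{LD}
Suppose $\zeta\equiv m>0$ on $[0,b)$. If $t\in(0,b)$ and $\Gamma''(t)>0$, then $2\Gamma'(t)\Gamma'''(t)>3\Gamma''(t)^2$.
\end{lemma}

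\begin{proof}
Let $\langle\cdot\rangle$ be the average for the density proportional to $\varphi_{xx}^2e^{m\varphi-x^2/(2t)}$. Put $N=x/t+z-m\varphi_x$. The logarithmic derivative of the density is $-(N+3z)$, so
\begin{equation}\label{ibp}
\langle g_x-(N+3z)g\rangle=0
\end{equation}
whenever $g$ and $g_x$ grow at most polynomially. We have $z_x=Q+y$, $y_x=-2zy$ and $N_x=1/t+Q$. Define the even functions
$$f_1=2z^2-y,\quad f_2=N^2-N_x+z^2+z_x,\quad f_3=z^2+y-2Q,\quad f_4=z(N+z)-Q.$$
By (F3), all four are nondecreasing on $x\ge0$:
$$f_1'=z(4Q+6y),\quad f_2'=2NN_x+2zQ,\quad f_3'=2(zQ-Q_x)\ge0,\quad f_4'\ge zQ-Q_x .$$

By (F1), $a:=\langle f_1\rangle=\Gamma''/(2\Gamma')>0$ and
$$\frac{\Gamma'''}{2\Gamma'}=\big\langle2(2z^2-z_x)^2-24yz^2+3y^2\big\rangle=\big\langle\tfrac12f_1f_2+f_3f_4\big\rangle .$$
The second equality holds because the two integrands differ by $g_x-(N+3z)g$, with $g=\frac12f_1N+\frac{11}2yz-2z^3$. Taking $g=z$ and $g=N$ in (\ref{ibp}) gives
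$$\langle f_4\rangle=-a,\qquad\langle Q\rangle=a+\langle z(N+z)\rangle>a,\qquad\langle\tfrac12f_2-f_3\rangle=2a+\langle Q\rangle .$$
Nondecreasing functions of $|x|$ have nonnegative covariance. Therefore
$$\frac{\Gamma'''}{2\Gamma'}\ge a\,\langle\tfrac12f_2-f_3\rangle>3a^2,$$
which is the claim.
\end{proof}

\begin{lemma}\label{LE}
Let $\chi=\min(\beta,\beta_G)$. As $\psi\to0$, $\ \mathcal F(\psi)\ge\mathcal F(0)+\chi\psi^2/(2\beta)-o(\psi^2)$.
\end{lemma}

\begin{proof}
Let $(\tau,\zeta)$ be optimal at $\psi=0$, and put $\kappa=\varphi_{xx}(0,0)$. For parameters near $(\tau,0)$ the minimizers are supported in a common compact subset of $[0,\tau)$. By uniqueness they depend continuously on the parameters. Keep $\tau$ fixed and expand $\varphi(0,\psi)$ to second order at the minimizer for $\psi$. By (F1),
$$\mathcal F(\psi)\ge\mathcal F(0)+\kappa\psi^2/2-o(\psi^2).$$
It suffices to prove that $\beta\kappa\in\{\beta,\beta_G\}$. If $\zeta=\delta_0$, then $\kappa=1$. Assume from now on that $\zeta\ne\delta_0$.

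Put $\Sigma(t)=\alpha\int_0^tD^{-2}$. By (F2), the first variation of $\mathcal P$ is $\frac12\int(\tilde\zeta-\zeta)(\Gamma-\Sigma)\,dt$. So every point of the support of $\zeta$ maximizes $\int_0^t(\Gamma-\Sigma)$ on $[0,\tau)$. Since also $\Gamma(0)=\Sigma(0)=0$,
\begin{equation}\label{opt}
\Gamma=\Sigma\quad\text{and}\quad\Gamma'\le\Sigma'\qquad\text{on }\operatorname{supp}\zeta .
\end{equation}

By the envelope theorem, $\partial_\tau\mathcal P=0$ at fixed $\zeta$. On $[0,t_*]$ we have $\partial_\tau\varphi=\frac12$ and $\partial_\tau D=1$. Hence
$$1+\frac\alpha{D(t_*)}-\Sigma(t_*)=\frac1\beta .$$
Integrate $(\E\varphi_{xx})'=-\zeta\Gamma'$ and $(\alpha/D)'=\zeta\Sigma'$ over $[0,t_*]$, using $\varphi_{xx}=1-\varphi_x^2$ at $t_*$. This gives
$$\kappa=1-\int\Gamma\,d\zeta,\qquad\frac\alpha{D(0)}=\frac\alpha{D(t_*)}-\Sigma(t_*)+\int\Sigma\,d\zeta .$$
Adding these and using (\ref{opt}), we obtain
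\begin{equation}\label{sum}
\kappa+\alpha/D(0)=1/\beta .
\end{equation}

We next show that $b=\inf(\operatorname{supp}\zeta\setminus\{0\})$ is zero. Suppose $b>0$ and let $m=\zeta(0)$. The function $\Gamma-\Sigma$ vanishes at $0$ and at $b$.

If $m=0$, then $\Sigma$ is linear on $[0,b]$. Also $\Gamma''=\E\varphi_{xxx}^2>0$ on $(0,b)$, because $\varphi_x$ is bounded and strictly increasing, hence not affine. Thus $\Gamma'(b)>\Sigma'(b)$, contradicting (\ref{opt}).

If $m>0$, then $0$ is in the support. The function $(\Gamma')^{-1/2}-D/\sqrt\alpha$ is nonnegative at $0$ and $b$ by (\ref{opt}), and it vanishes in between by Rolle's theorem. So it has an interior minimum. Since $D$ is affine with slope $-m$, at that point $\Gamma''>0$ and $3(\Gamma'')^2\ge2\Gamma'\Gamma'''$. This contradicts Lemma \ref{LD}.

So $\Gamma=\Sigma$ along a sequence decreasing to zero, and $\Gamma'(0)=\Sigma'(0)$. This says that $\kappa=\sqrt\alpha/D(0)$. Then (\ref{sum}) gives $\beta\kappa=\beta_G$.
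\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We have $|\Phi(G-1)|\le\sqrt{\beta/H}\,\|\xi\|$. Integrating (\ref{der}) and using Theorem \ref{T1}, we get
$$A_H(\Phi)\le A_H(0)+\frac{\Phi^2}{2\sqrt\alpha}+o(1).$$
For $x>0$, Theorem \ref{T2} at $\Phi=(1-\beta_G)x$ then gives $A^{\RF}_H(x)\le A_H(0)+\beta_Gx^2/2+o(1)$. Jensen's inequality in $\eta$ gives the same bound with $\beta$ in place of $\beta_G$. The functions $A_H^{\RF}$ are even and $\sqrt\beta$-Lipschitz, so locally uniformly in $x$,
\begin{equation}\label{up}
A_H^{\RF}(x)\le A_H(0)+\chi x^2/2+o(1).
\end{equation}
The same argument bounds the Gaussian-coupling pressure $A^0_H(x)$ by $\mathcal F(0)+\chi x^2/2+o(1)$.

For Gaussian couplings, a field of independent signs can be gauged into a uniform one. Averaging over the $|\eta_i|$ and using convexity gives $\mathcal F(\sqrt{2\beta/\pi}\,x)\le\liminf_HA_H^0(x)$. Hence
$$\mathcal F(\psi)\le\mathcal F(0)+\frac{\pi\beta_G}{2}\cdot\frac{\psi^2}{2\beta}.$$
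If $\alpha\ge(\pi/2-1)^2$, then $\pi\beta_G/2\le1$ and $\psi=0$ maximizes (\ref{hop}). This proves the last assertion of the theorem.

For the lower bound, Lemma \ref{LB}(ii) with $j=0$ gives $A^{\RF}_H(x)\ge A^0_H(x)-o(1)$. Replacing the $\eta_i$ one at a time by signs changes $A_H^0(x)$ by $O(|x|^3)$, uniformly in $H$. Outside the retrieval phase $A_H(0)\to\mathcal F(0)$. By Lemma \ref{LE},
$$\liminf_{H\to\infty}\big[A^{\RF}_H(x)-A_H(0)\big]\ge\chi x^2/2-o(x^2).$$
Insert this, at $x=\Phi/(1-\chi)$, and (\ref{up}) into (\ref{HL}). Since $G_0=1/(1-\chi)$,
$$\limsup_{H\to\infty}\big|A_H(\Phi)-A_H(0)-\tfrac12(G_0-1)\Phi^2\big|=o(\Phi^2).$$

The function $H^{-1}\log Z$ is convex in $\Phi$ and concentrates. By (\ref{der}), $\Phi(G-1)$ lies between its difference quotients over $[(1-\eps)\Phi,\Phi]$ and $[\Phi,(1+\eps)\Phi]$. Letting $H\to\infty$, then $\Phi\to0$, then $\eps\to0$ shows that $\E|G-G_0|\to0$. If $\beta\ge\beta_G$, then $\alpha(G_0-1)^2=1$, and (\ref{law}) gives $\E S\to0$.
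\end{proof}

\begin{proof}[Proof of (\ref{mono})]
Let the stimulus act on the first row $\xi^1$, and put $y=\sqrt\beta\,\xi^1\cdot h/H$ and $x=\psi_*/\sqrt\beta$. The contribution of that row to the exponent in (\ref{Z}) is
$$H\big(y^2/2+\Phi y\big)\ge H\big(xy-(x-\Phi)^2/2\big).$$
Absorb $e^{Hxy}$ into $\nu$, and apply Lemma \ref{LB}(ii) to the other rows, with no stimulus and $j=0$. This gives
$$\liminf_HA_H(\Phi)\ge\mathcal F(\psi_*)-(x-\Phi)^2/2=\lim_HA_H(0)+x\Phi-\Phi^2/2 .$$
This holds for arbitrarily small $\Phi$. By convexity, $\liminf_HA_H'(\Phi)\ge x$ for every $\Phi>0$, and (\ref{der}) concludes the proof.
\end{proof}

\end{document}
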